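# A Short Route to Measuring Fairness of Rankings from Proxy Labels

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Rankings are often audited for group fairness with predicted group labels. Ghazimatin et al. (FAccT 2022) showed that such an audit cannot, in general, tell a perfectly fair ranking from a maximally unfair one. They also derived six formulas that recover the true fairness under either of two conditional independence assumptions. We give short, self-contained proofs of both results at full strength. The impossibility theorem follows from one coin toss, and it persists when the auditor knows the proxy's error rates. The six formulas, originally derived one by one, follow from a single conditional expectation. The reason is that the pairwise metrics are, up to normalization, linear in the labels, so their treatment needs no analysis of how noise acts on a pair.

**CCS CONCEPTS:** • Information systems → Information retrieval; • Mathematics of computing → Probability and statistics.

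## 1 INTRODUCTION

**Motivation.** Consider an auditor who receives a ranked list of job applicants and has to infer their demographic groups from their names. The inferred labels, called proxy labels, are sometimes wrong. The auditor would like to know whether the resulting error in a fairness measurement can be removed.

Ghazimatin, Kleindessner, Russell, Abedjan and Golebiowski [4] answered this question in two parts. Their Theorem 3.1 says that the error cannot be removed without assumptions. Their Eqs. (6)–(11) remove it exactly, for three families of metrics and under two alternative assumptions. The first part is their only numbered theorem, while the second takes up most of their proofs. We regard the two together as their main result and prove both.

**Approach.** For the impossibility theorem, we hold the observed variables fixed and change only the hidden label. There are then no marginal distributions to compute and compare.

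For the correction formulas, we use the identity

$$(1-u)v-u(1-v)=v-u.$$

It turns every pairwise metric into a normalized difference of two group proportions, each concerning one individual. The listwise metrics are already defined through such proportions. Under either assumption, changing the label applies one affine map to all these proportions, as in the classical adjustment for an imperfect screening test [11]. All six formulas can be read off from this map.

**Contributions.**

- We prove the impossibility theorem without calculation. The proof covers every distribution of the observed variables, and also gives an example in which knowing the proxy's error rates does not help.
- We replace the six derivations of [4, Appendices B and C] by one argument, valid for every ranking length and every rank event.

The proofs use only elementary conditional probability. No result of [4] or of any other paper is assumed.

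## 2 PROBLEM SETUP AND FAIRNESS METRICS

We work in the model of [4]. An individual has a score $S\in\mathbb R$, a true label $A\in\{0,1\}$ and a proxy label $\hat A\in\{0,1\}$. A ranking process draws $n$ independent copies $(S_k,A_k,\hat A_k)$ of this triple and sorts them by score. Ties have probability zero, that is, $S$ has no atoms. The auditor sees the ranking and the proxy labels. We allow the auditor to see the scores as well.

We write

$$\beta=\mathbb P(A=1),\qquad p=\mathbb P(\hat A=1\mid A=0),\qquad q=\mathbb P(\hat A=0\mid A=1),$$

where $0<\beta<1$, and

$$x=\mathbb P(\hat A=1)=(1-q)\beta+p(1-\beta),\qquad y=1-x=q\beta+(1-p)(1-\beta).$$

Thus $\operatorname{Var}(A)=\beta(1-\beta)$ and $\operatorname{Var}(\hat A)=xy$.

**Fairness Metrics.** Let $L$ be a nonconstant binary label. Taking $L=A$ gives the true measurement, and taking $L=\hat A$ gives the proxy measurement. In [4], the metrics refer to individuals chosen uniformly from the sample. As the sample is i.i.d., we may take these to be individuals 1 and 2.

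- **Pairwise metrics:** For an event $T$ determined by the ranks of individuals 1 and 2,

$$\mathcal M_1(L)=\mathbb P(T\mid L_1=0,L_2=1)-\mathbb P(T\mid L_1=1,L_2=0).\tag{1}$$

- **Listwise metrics:** For an event $T$ determined by the rank of individual 1,

$$\mathcal M_2(L)=\mathbb P(L_1=1\mid T)-\mathbb P(L_1=0\mid T),\tag{2}$$

$$\mathcal M_3(L)=\mathbb P(L_1=1\mid T)-\mathbb P(L_1=1).\tag{3}$$

We assume $\mathbb P(T)>0$. Otherwise (1) is zero for every label, and (2) and (3) are undefined.

Pairwise demographic parity, $DP\in[-1,1]$, is $\mathcal M_1$ with $T=\{S_1>S_2\}$. Given nonnegative attention weights $w_j$ summing to one, exposure parity and the normalized discounted difference are

$$Exp(L)=\sum_{j=1}^n w_j\,\mathcal M_2\big(L;\ T=\{\text{rank of }1=j\}\big),\tag{4}$$

$$rND(L)=\sum_{j=1}^n w_j\,\big|\mathcal M_3\big(L;\ T=\{\text{rank of }1\le j\}\big)\big|.\tag{5}$$

**Fair and unfair processes.** As in the proof of [4, Theorem 3.1], a process is *perfectly fair* if $A$ is independent of $S$. When $\beta=1/2$, all the metrics above then vanish at $A$. A process is *maximally unfair* if, almost surely, every member of one group outscores every member of the other. In that case $|DP(A)|=1$.

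## 3 EVALUATING FAIRNESS FROM PROXY LABELS

Section 3.1 shows that some assumption is necessary. Section 3.2 shows that either assumption of [4] is sufficient.

### 3.1 Impossibility of Measurement without Assumptions

**Theorem 3.1.** *Without assumptions on the data model, scores and proxy labels cannot distinguish a perfectly fair process from a maximally unfair one. More precisely:*

*(a) Every distribution of $(S,\hat A)$ with $S$ atomless arises both from a perfectly fair process and from a maximally unfair process, each with $\beta=1/2$.*

*(b) For a suitable proxy, the two processes also have the same error rates $p$ and $q$.*

**Proof.** Given $(S,\hat A)$, let $H$ indicate that $S$ exceeds a median of its distribution, and let $F\in\{0,1\}$ be a fair coin independent of $S$. The choice $A=F$ is perfectly fair, the choice $A=H$ is maximally unfair, and neither choice alters $(S,\hat A)$. This proves (a).

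For (b), take $\hat A=FH$, which is symmetric in the two independent fair bits $F$ and $H$. □

Any decision rule, using any number of rankings, therefore has the same output distribution under the two processes. It errs with probability at least $1/2$ on one of them.

The proxy measurement can also be as far from the truth as the range of the metric permits. For $A=H$ and $\hat A=1-H$, we have $DP(A)=-1$ and $DP(\hat A)=1$. This completes the proof of [4, Theorem 3.1]. Appendix A shows that all intermediate pairs of values occur too.

Part (b) is an addition to that theorem. Its proxy has $p=0$, $q=1/2$ and accuracy $75\%$ in both processes, whereas the two models in [4] have different error rates. The distinction matters because the corrections below take $\beta$, $p$ and $q$ as inputs. Even an auditor who knows these numbers needs an assumption, and [4] proposes two.

**Assumption I:** $\hat A\perp S\mid A$.

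**Assumption II:** $A\perp S\mid\hat A$.

### 3.2 Correction of Fairness Measurements

We keep the equation numbers of [4]. The side conditions below only ensure that the expressions are defined.

**Theorem 3.2.** *Let $0<\beta<1$ and $0<x<1$.*

**Correction under Assumption I.** *If $\hat A\perp S\mid A$ and $p+q\ne1$, then*

$$\mathcal M_1(A)=\frac{xy\,\mathcal M_1(\hat A)}{\beta(1-\beta)(1-p-q)},\tag{6}$$

$$\mathcal M_2(A)=\frac{\mathcal M_2(\hat A)-p+q}{1-p-q},\tag{7}$$

$$\mathcal M_3(A)=\frac{\mathcal M_3(\hat A)}{1-p-q}.\tag{8}$$

**Correction under Assumption II.** *If $A\perp S\mid\hat A$, then, with $\kappa=(1-q)\beta/x-q\beta/y$,*

$$\mathcal M_1(A)=(1-p-q)\,\mathcal M_1(\hat A),\tag{9}$$

$$\mathcal M_2(A)=\kappa\,\big(\mathcal M_2(\hat A)+1\big)+\frac{2q\beta}{y}-1,\tag{10}$$

$$\mathcal M_3(A)=\kappa\,\mathcal M_3(\hat A).\tag{11}$$

**Proof.** Both conditioning events in (1) have probability $\mathbb P(L=0)\,\mathbb P(L=1)=\operatorname{Var}(L)$. Their indicators differ by $(1-L_1)L_2-L_1(1-L_2)=L_2-L_1$. Hence the three metrics satisfy

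$$\begin{aligned}
\operatorname{Var}(L)\,\mathcal M_1(L)&=\mathbb P(T)\,\big(\mathbb E[L_2\mid T]-\mathbb E[L_1\mid T]\big),\\
\mathcal M_2(L)+1&=2\,\mathbb E[L_1\mid T],\\
\mathcal M_3(L)&=\mathbb E[L_1\mid T]-\mathbb E[L_1].
\end{aligned}\tag{12}$$

Let $B$ and $C$ be nonconstant binary labels with $C\perp S\mid B$. Since $B$ is binary, $\mathbb E[C\mid B]=a+\lambda B$ for some constants $a$ and $\lambda$. Conditioning also on the individual's own score changes nothing, by hypothesis. Neither does conditioning on the other scores, since individuals are independent. Thus $\mathbb E[C_k\mid B_k,S_1,\dots,S_n]=a+\lambda B_k$, and averaging gives

$$\mathbb E[C_k\mid T]=a+\lambda\,\mathbb E[B_k\mid T]\tag{13}$$

for every event $T$ of positive probability determined by the scores, including the sure event. Substituting (13) into (12) yields

$$\begin{aligned}
\operatorname{Var}(C)\,\mathcal M_1(C)&=\lambda\operatorname{Var}(B)\,\mathcal M_1(B),\\
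\mathcal M_2(C)+1&=\lambda\,\big(\mathcal M_2(B)+1\big)+2a,\\
\mathcal M_3(C)&=\lambda\,\mathcal M_3(B).
\end{aligned}\tag{14}$$

Under Assumption I, take $(B,C)=(A,\hat A)$. Then $a=p$ and $\lambda=1-p-q$, and (14) is (6)–(8).

Under Assumption II, take $(B,C)=(\hat A,A)$. Then $a=\mathbb P(A=1\mid\hat A=0)=q\beta/y$ and $\lambda=\mathbb P(A=1\mid\hat A=1)-a=\kappa$. Since $\kappa xy=\beta(y-q)=\beta(1-\beta)(1-p-q)$, (14) is (9)–(11). □

The concrete metrics follow at once. The metric $DP$ is an instance of $\mathcal M_1$. The metric $Exp$ is a weighted average of instances of $\mathcal M_2$, so it obeys (7) and (10). The metric $rND$ obeys (8) and (11) with $1-p-q$ and $\kappa$ replaced by their absolute values.

## 4 COMPARISON AND INSIGHTS

**The impossibility theorem needs no particular distribution.** The proof in [4] specifies two generative models, finds the law of $(S,\hat A)$ in each, and checks that the laws agree. Here the observed variables are the same by construction. The original proof is already short, so the saving is modest. Its example is the case of part (a) with $S$ uniform and $\hat A=H$.

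**Pairwise metrics need no pairwise noise calculation.** This is the main saving. The derivation in [4] expands each term of (1) over the four possible label pairs. It then factors the conditional law of the pair, cancels the same-group terms, and regroups what remains into a $2\times2$ determinant. In (12), the product $L_1L_2$ cancels before any noise is introduced. None of those steps is needed, and conditional independence is applied to just one individual's label at a time.

**One relation covers all six cases.** Earlier results can be combined to shorten parts of [4]. The prevalence adjustment [11] handles the listwise metrics, and a separate theorem on the area under the ROC curve [10] handles $DP$. Our proof makes the second ingredient unnecessary. The prevalence relation (13), proved above, gives every pairwise metric as well as every listwise one, under both assumptions.

## 5 RELATED WORK

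**Limits of measurement with proxy labels.** The impossibility theorem for rankings and all the formulas of Theorem 3.2 are due to Ghazimatin et al. [4]. Awasthi et al. [1, Proposition 1] prove an impossibility result for classifiers by fixing the observed distribution and making the hidden attribute either uniform or determined by the prediction. Our proof of Theorem 3.1(a) carries that construction over to scores. Kallus et al. [6] show that disparities of classifiers generally remain unidentified when the joint law of proxy and attribute is known. Part (b) is a small instance of this phenomenon for rankings.

**Correction for label noise.** Relation (13) is the identity behind the Rogan–Gladen estimator [11], known in machine learning as adjusted classify and count. Menon et al. [10, Corollary 3] show that mutual contamination of two classes changes the area under the ROC curve (AUC) affinely. This corresponds to the case $DP=1-2\,\mathrm{AUC}$ of the pairwise formulas. Lamy et al. [7] and Awasthi et al. [1] obtain scaling laws for the fairness of classifiers. Exchanging the roles of $A$ and $\hat A$ already appears as a step in [4, Appendix C].

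**Fairness metrics as group proportions.** Fabris et al. [3] express fairness metrics for classifiers through group proportions. Jaenich et al. [5] correct such proportions before computing listwise ranking metrics. Eq. (12) brings all pairwise metrics of the form (1) into this view. The cancellation it uses is classical: it is the reason McNemar's test [9] can compare two marginal proportions through the discordant cells of a $2\times2$ table. It is also related to the equivalence between the Mann–Whitney statistic and a rank sum [8], and to the link between pairwise fairness and expected position in [2]. Our contribution is to use this cancellation to obtain all the corrections of [4] at once.

## 6 CONCLUSIONS AND FUTURE WORK

We proved the impossibility theorem of [4] by choosing between two hidden labels for the same observed data. We proved its six correction formulas by writing each metric in terms of group proportions and applying one affine map. The simplification is small for the first result and substantial for the second.

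The formulas concern population quantities, and we have not revisited the estimation from finite rankings studied in [4]. The representation (12) may be useful for deriving confidence intervals when $\beta$, $p$ and $q$ are themselves estimated.

## APPENDIX

### A Proof that true and proxy demographic parity can take any pair of values

Let $H$ be as in the proof of Theorem 3.1, so that $DP(H)=-1$. For $t\in[-1,1]$, obtain $L^{(t)}$ by flipping $H$ with probability $(1+t)/2$, independently of $S$. Then $L^{(t)}\perp S\mid H$, both labels have variance $1/4$, and

$$\mathbb E[L^{(t)}\mid H]=\frac{1+t}{2}-tH.$$

The first line of (14) gives $DP(L^{(t)})=-t\cdot DP(H)=t$. Hence, for any $(s,t)\in[-1,1]^2$, the choice $A=L^{(s)}$ and $\hat A=L^{(t)}$ has true measurement $s$ and proxy measurement $t$. □
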